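# Under nonuniform ETH, efficiently prunable read-once branching programs unfold into decision trees of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced Error Pruning is known to be hard on specially constructed branching programs. We show that no choice of read-once programs avoids this hardness while keeping a superpolynomial advantage over decision trees. Under a nonuniform Exponential Time Hypothesis, every class of read-once programs that can be pruned optimally in polynomial time unfolds into decision trees of polynomial size. Under the same hypothesis, we determine exactly which read-once classes of polylogarithmic treewidth can be pruned optimally in quasi-polynomial time. On every efficiently constructible read-once sequence with exponential unfolding, pruning is NP-hard to approximate within $2^{\log^{1-\delta}S}$, where $S$ is the program size and $\delta>0$ is arbitrary. Without the read-once restriction, exponential unfolding rules out polynomial time approximation schemes, provided that local pseudorandom generators with polynomial stretch exist.

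*Keywords:* Branching program; Decision tree; Reduced Error Pruning; Boosting; Dichotomy; Inapproximability

## 1. Introduction and definitions

A Branching Program, BP, is a rooted directed acyclic graph whose leaves carry a class in $\{0,1\}$. Each internal node tests one of $n$ Boolean variables and has an outgoing arc for each answer. An *observation* assigns values to the variables, and so selects a path from the root to a leaf. An *example* is an observation together with a label.

We write $|P|$ for the number of internal nodes of a program $P$. The program is *read-once* if no path tests a variable twice. In that case, every root-leaf path is selected by some observation. Read-once programs include the $\mu$-BPs, in which every node has its own variable.

Paths are sequences of nodes. By acyclicity, we may identify them with sets of nodes. Let $N(P)$ be the number of root-leaf paths selected by some observation. If we duplicate shared nodes and remove redundant tests, $P$ *unfolds* into an equivalent Decision Tree, DT, with $N(P)$ leaves. Hence $P$ can be much smaller than all equivalent DTs only if $N(P)$ is much larger than $|P|$.

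This compactness is the reason for learning with BPs. Under a weak learning assumption, top-down induction makes the error of a DT fall polynomially in its size [12]. For BPs, Mansour and McAllester [14] obtain error $2^{-\Omega(\sqrt{|P|})}$ (see also [13]). Trees, on the other hand, are easily pruned against a hold-out sample by Quinlan's Reduced Error Pruning [16]. One would like to have both properties.

We describe a *pruning* by a map $\varphi$ from the internal nodes to $\{0,1,*\}$. A node with a value other than $*$ is *pruned*: it becomes a leaf of that class. An observation receives the class of the first pruned node on its path, or its original class if there is none.

- *Name*: Minimal Branching Program Reduced Error Pruning (MBPREP);
- *Instance*: a program $P$ and a set $E$ of weighted examples;
- *Feasible solutions*: all prunings $\varphi$ of $P$;
- *Cost function*: the total weight of the examples that $\varphi$ misclassifies.

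Our reductions use polynomially bounded integer weights. These can be normalized to sum to one, or replaced by copies of unweighted examples.

Elomaa and Kääriäinen [8] proved that MBPREP is APX-hard. Nock, Elomaa and Kääriäinen [15] excluded the ratio $\log^{1-\delta}n$, even for $\mu$-BPs, unless NP has slightly superpolynomial algorithms. In both papers the reduction chooses the program. In learning, it is the induction algorithm that chooses it. These results therefore leave room for an algorithm that grows compact programs of some benign shape, on which pruning is easy.

We show that, for read-once programs, there is no such shape under the following nonuniform, almost-everywhere form of the Exponential Time Hypothesis.

**ETH\*.** There is $c>0$ such that, for all large $m$, 3SAT on $m$ variables has no circuits of size $2^{cm}$.

By the sparsification lemma and the linear reductions of [10], ETH\* implies the same statement, with another constant, for 3-Colorability and Independent Set on graphs with $m$ vertices.

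In all our results the class of programs is fixed in advance, and the examples are arbitrary. Classes are closed under renaming variables, so reductions may take $n\le|P|$. Logarithms are in base 2 unless indicated.

Section 2 proves, under ETH\*, that optimal pruning of a read-once class in polynomial time forces $N(P)\le|P|^{O(1)}$. Section 3 gives an exact algorithm, and shows under ETH\* that it captures all quasi-polynomial cases among read-once classes of polylogarithmic treewidth. Section 4 treats approximation when $N(P)$ is exponential. It assumes $\mathrm P\ne\mathrm{NP}$ for constructible read-once programs, and local pseudorandom generators for unrestricted ones.

Asking for hardness on every class of structures follows Grohe's work on constraint satisfaction [9]. The use of a protected path with optional detours comes from the chain program of [15].

## 2. A polynomial bound on the unfolding

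Our main result ties the exponent of the unfolding to that of the pruning algorithm.

**Theorem 1.** *Assume ETH\*. Let $\mathcal C$ be any class of read-once BPs on which MBPREP can be solved exactly in time $O(L^a)$, where $L$ is the input length and $a\ge1$. Then $N(P)\le|P|^{O(a)}$ for all sufficiently large $P\in\mathcal C$.*

**Proof.** Write $S=|P|$. We find a sequence of blocks in $P$, make each block represent a variable with $S$ values, and use examples to impose constraints on these variables.

**Lemma 2.** *Let $M\ge2$ and $t\ge1$ be integers with $N(P)>(2SM)^t$. One can find in polynomial time nodes $u_0,\dots,u_t$, where $u_0$ is the root, such that at least $M$ paths lead from $u_{i-1}$ to $u_i$ for every $i$.*

**Proof.** Let $N(u,v)$ count the paths from $u$ to $v$. Cut each root-leaf path into segments as follows. A segment starting at $u$ ends at the first node $v$ with $N(u,v)\ge M$, and is then called complete. If there is no such node, it ends at the leaf.

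Given $u$, a segment is determined by its penultimate node $x$, its path from $u$ to $x$, and its last arc. Since $N(u,x)<M$, there are at most $2SM$ possibilities. If no path had $t$ complete segments, every path would have at most $t$ segments, giving $N(P)\le(2SM)^t$. So the nodes exist. Both the numbers $N(u,v)$ and a longest sequence of the required kind can be computed by dynamic programming. □

The paths from $u_{i-1}$ to $u_i$ form *block* $i$. By acyclicity, paths in different blocks share no interior node.

Many paths in a block need not give many ways to prune it. We shall have to leave one path $\sigma$ intact, after which only the set $\pi\setminus\sigma$ matters for another path $\pi$. The next lemma shows that a good choice of $\sigma$ loses little.

**Lemma 3.** *Suppose that at least $M$ paths $\pi$ lead from $u$ to $v$. For one of them, $\sigma$, the sets $\pi\setminus\sigma$ take at least $M^{1/3}$ different values.*

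**Proof.** Let $T$ be the largest number of values over all choices of $\sigma$. Take a shortest path $\lambda$ from $u$ to $v$. Any arc between two nodes of $\lambda$ joins consecutive nodes. Group the paths $\pi$ according to $\tau=\pi\setminus\lambda$. There are at most $T$ groups, so it suffices to show that each has at most $T^2$ members.

Fix a group. List $u$, the nodes of $\tau$, and $v$ in path order as $z_0,\dots,z_r$. Let $O_j$ be the set of paths from $z_{j-1}$ to $z_j$ whose interior lies in $\lambda$. Concatenation identifies the group with $O_1\times\dots\times O_r$.

The interior of a member of $O_j$ is an interval of $\lambda$. Members with the same second node are therefore nested. Since the out-degree is two, $O_j$ is the union of at most two nested families.

If $|O_j|\ge3$, let $\sigma_j$ be the smallest member of the larger family. The sets $\pi\setminus\sigma_j$, for $\pi\in O_j$, then take at least $\lceil|O_j|/2\rceil\ge|O_j|^{1/2}$ values. If $|O_j|\le2$, let $\sigma_j$ be an inclusion-minimal member, which gives $|O_j|$ values.

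Interiors belonging to different indices $j$ are disjoint. Thus the concatenation of the $\sigma_j$ gives at least $\prod_j|O_j|^{1/2}$ values, and $\prod_j|O_j|\le T^2$. □

We must also control the classes given to pruned nodes. Fix an internal node $v$. A *prefix* is a path from the root to $v$, and a *suffix* is a path from $v$ to a leaf. Given a pruning, let $p(\rho)=1$ if no node of the prefix $\rho$ is pruned, and $p(\rho)=0$ otherwise. Let $h(s)$ be the class obtained by starting at $v$ and following the suffix $s$.

**Lemma 4.** *Let $P$ be read-once. Given prefixes $\rho_j$, suffixes $s_j,s'_j$ and integers $\omega_j$, one can build two examples for each $j$ so that every pruning has cost*
$$\sum_j|\omega_j|-\sum_j\omega_j\,p(\rho_j)\bigl(h(s_j)-h(s'_j)\bigr).$$

**Proof.** Take observations that follow $\rho_js_j$ and $\rho_js'_j$, each with weight $|\omega_j|$. Label them $1,0$ if $\omega_j>0$, and $0,1$ otherwise. If $p(\rho_j)=0$, they receive the same class, and exactly one is misclassified. If $p(\rho_j)=1$, they receive $h(s_j)$ and $h(s'_j)$, and their cost is $|\omega_j|-\omega_j(h(s_j)-h(s'_j))$. □

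Our suffixes will come from the last block. Of any two distinct paths in a block, one has an interior node $x$ that the other avoids. Extend two such paths of the last block by a common path to a leaf, of class $c$ say. Call $s^c$ the extension that avoids $x$, and $s^{1-c}$ the other. Pruning $x$ with class $1-c$, and no other node of these suffixes, gives $h(s^0)=0$ and $h(s^1)=1$. We call this the *standard ending*.

Now fix an integer $t$, and suppose that $S\ge3$ and $N(P)>S^{8(2t+1)}$. Put $M=(S^2+1)^3$, so that $2SM\le S^8$. Lemma 2 gives $2t+1$ blocks. Take $v=u_{2t}$.

In each block $i\le2t$, Lemma 3 gives a path $\sigma_i$ and at least $S^2$ distinct nonempty sets $\pi\setminus\sigma_i$. At least $S$ of these have the same cardinality. We thus obtain paths $\pi_{i,1},\dots,\pi_{i,S}$ whose sets $\tau_{i,\alpha}=\pi_{i,\alpha}\setminus\sigma_i$ are pairwise incomparable.

Let $\sigma$ be the prefix $\sigma_1\cdots\sigma_{2t}$. Let $[i,\alpha;j,\beta]$ be the prefix obtained from $\sigma$ by taking $\pi_{i,\alpha}$ in block $i$ and $\pi_{j,\beta}$ in block $j$.

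Consider a $t$-partite graph $H$ with vertices $(i,\alpha)$, where $i\le t$ and $\alpha\le S$. We give coefficients $\omega$ to four kinds of prefixes:

- $[i,\alpha;t+i,\alpha]$ has coefficient $1$, for all $i\le t$ and all $\alpha$;
- $[i,\alpha;t+i,\beta]$ has coefficient $-tS$, for all $i\le t$ and $\alpha\ne\beta$;
- $[i,\alpha;j,\beta]$ has coefficient $-tS$, whenever $i<j\le t$ and the vertices $(i,\alpha)$, $(j,\beta)$ are not adjacent;
- $\sigma$ has coefficient $K$, one more than the sum of the absolute values of all other coefficients.

By Lemma 4, solving MBPREP on $P$ maximizes
$$F=\bigl(h(s^1)-h(s^0)\bigr)\sum_\rho\omega(\rho)p(\rho).$$
We claim that $\max F\ge K+t$ if and only if $H$ has a clique of size $t$.

Suppose that the vertices $(i,\alpha_i)$ form a clique. For $j\in\{i,t+i\}$, prune all nodes of $\bigl(\bigcup_\alpha\tau_{j,\alpha}\bigr)\setminus\tau_{j,\alpha_i}$, with any classes. Use the standard ending. The prefix $\sigma$ is intact and, by incomparability, $\pi_{j,\alpha}$ is intact exactly when $\alpha=\alpha_i$. Hence $F=K+t$.

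Conversely, suppose that $F\ge K+t$. By the choice of $K$, we have $p(\sigma)=1$. The sum in $F$ is then positive, so $h(s^1)-h(s^0)=1$. The coefficients of the first kind total $tS$. Hence no prefix with a negative coefficient is intact, and at least $t$ prefixes of the first kind are.

Since $\sigma$ is intact, $[i,\alpha;j,\beta]$ is intact exactly when both $\pi_{i,\alpha}$ and $\pi_{j,\beta}$ are. Two intact prefixes of the first kind with the same $i$ would therefore give an intact prefix of the second kind. So each $i$ has exactly one, with index $\alpha_i$ say. As no prefix of the third kind is intact, the vertices $(i,\alpha_i)$ form a clique. The claim is proved.

We finish with the usual grouping argument (see [4]). Take a graph with $t\lfloor\log_3S\rfloor$ vertices, and split these into $t$ equal groups. Let part $i$ of $H$ consist of the proper 3-colorings of group $i$, padded with isolated vertices, and join compatible colorings. The graph is 3-colorable exactly when $H$ has a clique of size $t$.

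Our MBPREP instance has $O(t^2S^2)$ examples, and so has length $O_t(S^3)$. If $P\in\mathcal C$, hard-wiring $P$ and the chosen paths gives a circuit of size $O_t(S^{O(a)})$ for this coloring problem. The constant in the exponent does not depend on $t$. ETH\* requires size $S^{\Omega(t)}$. Taking $t$ to be a sufficiently large constant multiple of $a$ gives a contradiction for all large $S$. Therefore $N(P)\le S^{8(2t+1)}$ for all large $P\in\mathcal C$, which proves Theorem 1. □

The dependence on $a$ is optimal up to a constant factor. For an integer $a$, consider the program that checks that $m$ variables all equal 1, and then computes the parity of $a\lceil\log m\rceil$ further variables. For large $m$ it has at most $2m$ nodes, and every equivalent DT has at least $m^a$ leaves. Only $m^{O(a)}$ different programs can be pruned from it, and they can be enumerated.

We now apply Theorem 1 to boosting. For $n$ divisible by 4, let $D_n$ be the uniform distribution on the examples in which exactly $3n/4$ variables equal the label. Under any reweighting of these examples, some variable has accuracy at least $3/4$. Thus the weak learning assumption holds.

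**Corollary 5.** *Assume ETH\*, and let $\mathcal C$ be a class of read-once BPs on which MBPREP can be solved exactly in polynomial time. Every $P\in\mathcal C$ with $2\le|P|\le n/8$ has error at least $|P|^{-O(1)}$ on $D_n$.*

**Proof.** The unfolding has a leaf at depth $j\le\log N(P)\le|P|\le n/8$. Given either label, any assignment to $j$ distinct variables has probability at least $8^{-j}$. The examples misclassified at this leaf thus have probability at least $1/(2N(P)^3)$. Apply Theorem 1. □

Under ETH\*, a booster whose read-once outputs can be pruned optimally in polynomial time is therefore limited, in the worst case, to a polynomial rate like that of trees.

## 3. A dichotomy for programs of small treewidth

Call a set of paths *independent* if each contains an internal node of $P$ that lies on none of the others. For an internal node $v$, let $\mathrm{in}(v)$ be the largest size of an independent set of paths from the root to $v$. Let $\mathrm{out}(v)$ be the largest size of an independent set of paths that start at $v$ and end anywhere. The *junction number* of $P$ is
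$$b(P)=\max_v\ \min\{\mathrm{in}(v),\mathrm{out}(v)\}.$$

Let $\mathrm{tw}(P)$ be the treewidth of the undirected graph on the internal nodes. A leveled program of width $w$ has treewidth below $2w$. A DT has junction number 1 and treewidth at most 1.

**Theorem 6.**

*(i) On any BP $P$, MBPREP can be solved exactly in time $|P|^{O(b(P)(\mathrm{tw}(P)+1))}L^{O(1)}$.*

*(ii) Assume ETH\*, and let $\mathcal C$ be a class of read-once BPs with $\mathrm{tw}(P)\le\log^{O(1)}|P|$. Then MBPREP can be solved exactly on $\mathcal C$ in quasi-polynomial time if and only if $b(P)\le\log^{O(1)}|P|$ on $\mathcal C$.*

**Proof.** (i) Write $S=|P|$ and $b=b(P)$. Call an internal node *lower* if $\mathrm{out}(v)\le b$, and *upper* otherwise. Upper nodes have $\mathrm{in}(v)\le b$. Prepending a common arc preserves independence, so all internal descendants of a lower node are lower.

To test whether $\mathrm{in}(v)$ or $\mathrm{out}(v)$ exceeds $j$, enumerate the sets of $j+1$ internal nodes. For each set, check whether every member lies on a suitable path that avoids the others. Trying $j=1,2,\dots$ yields $b$ and the lower nodes in time $S^{b+O(1)}$.

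Let $E_v$ be the set of examples whose path in $P$ contains $v$. A pruning $\varphi$ gives each internal node a *state*, and we show that few states are possible.

- The state of an upper node $v$ is the set $A_v\subseteq E_v$ of examples that meet no pruned node up to and including $v$. Choose an inclusion-minimal set $X$ of pruned nodes that yields the same $A_v$. For each $x\in X$, some prefix ending at $v$ meets $X$ only in $x$. These prefixes are independent, so $|X|\le b$. (This way of counting unions is familiar from induced matchings [1].)

- The state of a lower node $v$ is the function $f_v:E_v\to\{0,1\}$ giving the class of an example when it is started at $v$. Let $X$ be the set of pruned nodes at which these examples stop. One path from $v$ to each $x\in X$, taken from an example that stops there, gives an independent set. So $|X|\le b$, and $f_v$ is determined by $X$ and its classes.

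For each node we can thus list at most $(2S+1)^b$ candidates that include every possible state. For a leaf $v$, let $f_v$ be constantly equal to its class.

Introduce one variable for each internal node $v$. Its value is a pair consisting of $\varphi(v)$ and a candidate state. Add a dummy upper node $r$ above the root, with the fixed state $A_r=E$. Impose the following constraints.

- If $(u,v)$ is an arc between upper nodes and the example $e$ uses it, then $e\in A_v$ exactly when $e\in A_u$ and $\varphi(v)=*$.
- If $u$ is lower and $\varphi(u)\ne*$, then $f_u$ is constantly $\varphi(u)$.
- If $u$ is lower, $\varphi(u)=*$ and $e$ uses the arc $(u,v)$, then $f_u(e)=f_v(e)$.

By forward induction on upper nodes and backward induction on lower nodes, these constraints hold exactly when the chosen states are those of $\varphi$.

Next consider an arc $(u,v)$ with $u$ upper, and an example $e\in A_u$ that uses it. If $v$ is upper and pruned, $e$ receives the class $\varphi(v)$. If $v$ is lower or a leaf, $e$ receives $f_v(e)$. Each example falls under one of these cases at exactly one arc, and we charge its error to that arc.

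All constraints and costs now involve one node or two adjacent nodes, and the domains have size at most $3(2S+1)^b$. A tree decomposition of width $O(\mathrm{tw}(P)+1)$ can be found in time $2^{O(\mathrm{tw}(P))}S$ [3]. Dynamic programming over it [2] finds the optimum within the stated time.

(ii) The "if" direction follows from (i). For the converse, we may suppose that $b\ge3$. Put $m=b-2$ and take a node $v$ that attains $b$.

Choose independent prefixes $\rho_1,\dots,\rho_{m+1}$. Choose also $m+2$ independent paths starting at $v$, and extend them to suffixes $s_0,\dots,s_{m+1}$. Select a private node on each of these independent paths. The selected nodes of the prefixes are proper ancestors of $v$, and those of the suffixes are proper descendants. By pruning only selected nodes, we can therefore prescribe all the bits $p_i=p(\rho_i)$ and $h(s_j)$ at will.

Put $z_j=h(s_j)-h(s_0)$, and let $H$ be a graph on $\{1,\dots,m\}$. By Lemma 4, solving MBPREP on $P$ maximizes
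$$F=Kp_{m+1}z_{m+1}+\sum_{i\le m}p_iz_i-m\sum_{i<j,\ ij\in E(H)}p_iz_j,\qquad K=m^3+m+1 .$$

Given an independent vertex set $I$ of $H$, set $h(s_0)=0$. Set $p_i=z_i=1$ for $i\in I\cup\{m+1\}$, and $p_i=z_i=0$ otherwise. Then $F=K+|I|$.

Conversely, $F>K$ forces $p_{m+1}z_{m+1}=1$. Then $h(s_0)=0$, so all $z_j$ lie in $\{0,1\}$, and the last sum must vanish. Thus $\{i\le m:p_iz_i=1\}$ is an independent vertex set of size $F-K$.

Hence $\max F-K$ is the independence number of $H$. The instance has length $S^{O(1)}$. A quasi-polynomial algorithm on $\mathcal C$ therefore gives circuits of size $2^{\log^{O(1)}S}$ for Independent Set on $b-2$ vertices. By ETH\*, $b\le\log^{O(1)}S$. □

The lower bound does not use the assumption on treewidth. It also shows, under ETH\*, that the condition of Theorem 1 is not sufficient. Let all bottom nodes of a complete tree lead to the root of a second complete tree of the same size. The resulting $\mu$-BP has $N(P)\le|P|^2$, but $b(P)\ge|P|/4$. We do not have a classification for classes of large treewidth.

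## 4. Hard gaps for succinct programs

Call a sequence $P_1,P_2,\dots$ *succinct* if $|P_k|\le k^{O(1)}$ and $N(P_k)\ge2^k$. Any programs of polynomial size whose functions need DTs with $2^k$ leaves qualify. Examples are the usual programs for parity and majority on suitably many variables. Call the sequence *constructible* if $P_k$ can be computed in time $k^{O(1)}$.

We start from the following problem (see [5] for its history):

- *Name*: Minimum Monotone Satisfying Assignment (MMSA);
- *Instance*: a circuit of binary AND and OR gates, with $m$ inputs and gates in total;
- *Feasible solutions*: assignments on which the circuit outputs 1;
- *Cost function*: the number of inputs set to 1.

**Theorem 7.** *Given an MMSA instance of size $m$ and any read-once BP $P$ with $N(P)>(4|P|)^{2m+1}$, one can build in polynomial time integer-weighted examples on which the optimal pruning of $P$ has cost equal to the MMSA optimum.*

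**Proof.** Apply Lemma 2 with $M=2$. Assign the first blocks to the inputs of the circuit. Then, in topological order, assign to each gate $g$ two blocks, named $g^\circ$ and $g$ in this order. Use the next block to define $s^0$, $s^1$ and the standard ending.

In each earlier block $i$, choose paths $\sigma_i,\pi_i$ and a node $x_i\in\pi_i\setminus\sigma_i$. Let $[T,c,y]$ be an example with label $y$ that follows $\pi_i$ for $i\in T$, follows $\sigma_i$ in the other blocks, and ends with $s^c$.

An OR gate has one *clause*, the set of its arguments. An AND gate has one singleton clause for each argument. The following examples are heavy, with weight $m+1$:

- $[\emptyset,0,0]$ and $[\emptyset,1,1]$;
- $[C\cup\{g^\circ\},1,1]$, for every gate $g$ and clause $C$ of $g$;
- $[\{g^\circ,g\},0,0]$, for every gate $g$;
- $[\{o\},0,1]$, where $o$ is the output.

For each input $z$, we add the light example $[\{z\},0,0]$, with weight 1.

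Given a satisfying assignment, use the standard ending. Prune $x_i$ with class 1 for every true input or gate $i$, and prune $x_{g^\circ}$ with class 0 for every true gate $g$. If a clause of $g$ has a true member, its example stops with class 1. Otherwise $g$ is false, and the example gets class 1 from its suffix. The example $[\{g^\circ,g\},0,0]$ gets class 0, at $x_{g^\circ}$ if $g$ is true and from its suffix if not. The remaining heavy examples are also correct. A light example is wrong exactly when its input is true.

In particular, an optimal pruning has cost at most $m$, and so is correct on all heavy examples. Fix such a pruning. The first two heavy examples force all paths $\sigma_i$ to be intact, and force $h(s^c)=c$.

Let $\psi_i$ be the class of the first pruned node on $\pi_i$, or $*$ if there is none. Then $[T,c,y]$ receives the first value other than $*$ among the $\psi_i$ with $i\in T$, or $c$ if there is none. Set an input $z$ to 1 exactly when $\psi_z=1$. The number of such inputs is the cost of the pruning.

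If a gate has $\psi_g=1$, its example of the third kind forces $\psi_{g^\circ}=0$. Its examples of the second kind then force each clause to have a member $i$ with $\psi_i=1$. By induction, every gate with $\psi_g=1$ is true. The last heavy example forces $\psi_o=1$, so the assignment satisfies the circuit. □

Dinur and Safra [7] proved that, for every $\delta>0$, MMSA is NP-hard to approximate within $2^{\log^{1-\delta}m}$. In a succinct sequence, the program $P_{m^2}$ has size $m^{O(1)}$ and satisfies the inequality of Theorem 7 for all large $m$. Applying their result with $\delta/2$ absorbs the polynomial change of size, and gives the following.

**Corollary 8.** *On every constructible succinct sequence of read-once BPs, and for every $\delta>0$, MBPREP is NP-hard to approximate within $2^{\log^{1-\delta}|P|}$.*

Since we may take $n\le|P|$, this improves both the ratio and the complexity assumption of [15], on each such sequence separately.

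When variables are repeated, a prefix and a suffix may be inconsistent, and the preceding reductions fail. We can still obtain a gap from a cryptographic assumption, by an argument in the manner of Daniely and Vardi [6].

**Local generators.** For every integer $a>1$, there are a constant $\ell$ and maps $G:\{0,1\}^r\to\{0,1\}^{r^a}$ such that each output bit depends on at most $\ell$ input bits, and polynomial-size circuits distinguish $G(x)$, for uniform $x$, from a uniform string with advantage only $o(1)$.

This follows by composition from one such generator with stretch $r^{1+\epsilon}$, an assumption used for instance in [11].

**Theorem 9.** *Assume that local generators exist. For every succinct sequence of BPs, read-once or not, there is a constant $\kappa>1$ such that no polynomial time algorithm approximates MBPREP within $\kappa$ on this sequence.*

**Proof.** For large $r$, take $P=P_{r^2}$ and $S=|P|$. Fix $a$ such that $r^a\ge S^2$ for all large $r$. Take the corresponding generator, and put $\eta=2^{-\ell}$.

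The paths selected by observations form at least $2^{r^2}$ subsets of a set of at most $3S$ nodes. By the Sauer–Shelah lemma [17], a family of subsets of a $q$-set that shatters no set of more than $d$ elements has at most $(q+1)^d$ members. So some set of $2r+2$ nodes is shattered: each of its subsets is its intersection with a selected path.

These nodes lie on one path, so $2r+1$ of them are internal. Call the last of these $z$. Call the others $z_{i,\beta}$, for $i\le r$ and $\beta\in\{0,1\}$.

Let output bit $j$ of $G$ depend on the set $I_j$ of input bits. By pseudorandomness this bit is not constant, so some assignment $\alpha_j$ to $I_j$ makes it 1. Choose an observation $e_j$ whose path contains $z$, and contains $z_{i,\beta}$ exactly when $i\in I_j$ and $\beta\ne\alpha_j(i)$. A string $y\in\{0,1\}^{r^a}$ defines the equally weighted examples $(e_j,y_j)$, with total weight one.

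Suppose that $y=G(x)$. Prune every $z_{i,x_i}$ with class 0, and prune $z$ with class 1. Then $e_j$ receives class 1 exactly when $x$ agrees with $\alpha_j$, in which case $y_j=1$. Let $A(x)$ be the fraction of such indices $j$. The error equals the fraction of ones in $y$, minus $A(x)$.

Since $\mathbb E A(x)\ge\eta$ and $A(x)\le1$, we have $A(x)\ge\eta/2$ with probability at least $\eta/2$. By pseudorandomness, the fraction of ones is at most $1/2+\eta/4$ with probability $1-o(1)$. So the optimum is at most $1/2-\eta/4$ with probability at least $\eta/2-o(1)$.

Suppose instead that $y$ is uniform. There are at most $3^S$ prunings. By Hoeffding's inequality, the probability that one of them has error at most $1/2-\eta/8$ is at most $3^S\exp(-\eta^2r^a/32)=o(1)$.

Let $\kappa=1+\eta/4$, so that $\kappa(1/2-\eta/4)<1/2-\eta/8$. Hard-wire $P$ and the observations $e_j$, which do not depend on $y$. Running a polynomial time $\kappa$-approximation and evaluating its pruning would give a polynomial-size circuit with advantage at least $\eta/2-o(1)$, a contradiction. □

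Whether Theorem 1 itself holds for programs with repeated variables remains open.
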